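# How Many Logical Variables Does Expected Value Analysis Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avanzini, Moser and Schaper bound the expected values of recursive probabilistic procedures using templates whose logical variables summarise the call stack. We ask how many such variables are necessary. We consider programs over words $0,\dots,p-1$, let templates depend arbitrarily on program variables, and count logical variables that are either words or reals used polynomially (more generally, o-minimally).

Without sampling, two variables always suffice. With sampling there is a strict hierarchy. For a recursive shuffle, the best bound provable with $d$ real variables is, up to a constant factor, the mean of the post-expectation plus its $(d+1)$-th largest value. A linearity rule collapses the hierarchy for programs without demonic choice, but not in general. To prove error $O(1/p)$ for the recursive Horner test of a polynomial of degree $m+1$, exactly $m$ variables are needed, with or without linearity. This is one variable per stack frame. We also prove a lower bound for summaries of this procedure given by arbitrary linear programs.

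## 1 Introduction

A recursive call must be analysed against a continuation that depends on the whole call stack. Hoare logic avoids describing that stack: a frozen copy of the procedure's input makes the recursion rule relatively complete [Gor75, Kle99].

Avanzini, Moser and Schaper [AMS23] carry logical variables over to probabilistic programs. A procedure is specified by a pair of templates, indexed by logical variables that are instantiated afresh at each call. A higher-order fixed-point problem thereby becomes a set of first-order constraints. Their worked recursive examples need a single logical variable.

When such an analysis fails, one usually blames the base functions or the solver. We show that the *number of logical variables* is a separate obstacle. It persists with arbitrary base functions, arbitrary instantiations and a perfect solver, and it appears on textbook algorithms.

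**Contributions.** For programs over words, and with variables counted as in Section 3, the number of logical variables needed to prove bounds of the right order is as follows.

| Programs | Call rule of [AMS23] | With a linearity rule |
|---|---|---|
| no sampling | at most 2 | at most 2 |
| no demonic choice | unbounded | at most 1 + number of globals |
| sampling and demonic choice | unbounded | unbounded |

The upper bounds adapt classical ideas. Our contribution is the lower bounds.

1. For a Fisher–Yates shuffle, we determine up to a constant the best bound provable with $d$ real variables, for every $d$ and every post-expectation (Theorem 4.1).
2. For polynomial identity testing, we determine the exact number of variables needed under both rules (Theorem 4.3).
3. For even $t$ and degree at least $2t$, we show that the least size of a linear program summarising the degree-$t$ call well enough to prove error $O(1/p)$ is $\Theta(p^t)$ (Theorem 5.1).

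**Outline.** Section 2 introduces the examples and Section 3 the proof systems. Section 4 states the hierarchy, and Section 5 treats linear summaries. Sections 6 and 7 discuss related and future work. The appendices contain the background and all proofs.

## 2 Logical Variables, Counted

```
def shuffle(n):                   global x
  var r, j;                       def horner(n):
  if (n = 0) {                      var c := pick, r := 1;
    r := Uniform(0,p-1);            if (n > 0) {
    return r };                       r := horner(n-1)
  j := Uniform(0,n);                } else {
  r := shuffle(n-1);                  x := Uniform(1,p-1) };
  return swap(j,n,r)                return (r*x + c) mod p
```

*Figure 1. Following one card through a shuffle, and evaluating an adversarial polynomial at a random point.*

**Textbook examples.** In Figure 1, `swap(j,n,r)` applies the transposition $(j\ n)$ to $r$. Thus `shuffle(p-1)` applies a Fisher–Yates permutation to a uniform word, and its result is uniform.

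The macro `pick` chooses a word demonically. It abbreviates a loop that $p-1$ times either increments a counter or skips. For prime $p$, the call `horner(m)` lets an adversary choose a monic polynomial of degree $m+1$, one coefficient per frame, and then evaluates it at a random nonzero point. The result is $0$ with probability at most $(m+1)/(p-1)$.

**Remembering the stack.** In the procedure `balls` of [AMS23], the pending frames add to a counter, so one number summarises them. Suppose instead that we want to bound the probability that `shuffle` returns a value below $m$. At the innermost call, the continuation is the indicator of a random $m$-element set, which a template can record in $m$ logical variables.

A template need only *dominate* the continuation, so one might hope to do with fewer variables at a small loss. However, with $m-1$ real variables the dominating set must typically contain a constant fraction of all words.

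**Eager and lazy sampling.** Suppose that `j` is sampled after the recursive call. The semantics is unchanged, but the continuation is now determined by the argument $n$. A template that can read $n$ then needs no logical variable. Exchanging two independent statements can thus raise the number required from $0$ to $m$.

**Linearity.** There is another way around the difficulty. One proves that each single value is returned with probability $1/p$, and adds up $m$ instances of this fact. The constraints of [AMS23] select one instance per call, but it is sound to allow non-negative combinations.

This argument fails for `horner`. The adversary can send the polynomial through any single point $(x,r)$, so adding up pointwise bounds gives the useless bound $1$. We show that no other decomposition recovers the right order with fewer than $m$ variables.

## 3 Templates and Their Bounds

**Programs.** We use the language of [AMS23], with sampling, demonic choice, loops and recursive procedures. Programs have a read-only parameter $p$, and all their variables hold *words*, that is, elements of $[p]=\{0,\dots,p-1\}$.

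An *entry* $a$ of a procedure consists of its arguments and the global memory. An *exit* $\sigma$ consists of its return value and the global memory. A *continuation* $g$ maps exits to $[0,\infty]$.

An environment $\eta$ assigns a value $\eta_f(g)(a)$ to each procedure, continuation and entry, monotonically in $g$. We write $\mathsf{et}^\eta[f](g)(a)$ for the pre-expectation of the body of $f$ when calls are interpreted by $\eta$. Sampling takes an average, demonic choice a maximum, and a loop a least fixed point. The semantics $\mathsf{et}$ is the least fixed point of $\eta\mapsto\mathsf{et}^\eta$.

**Templates.** Counting logical variables requires a restriction on what one variable can hold. A list, or an unbounded integer with suitable decoding operations, can store the entire stack. We admit two kinds of variable.

A *template with $d=d_w+d_r$ logical variables* has valuations
$$\ell=(\lambda,\rho)\in[p]^{d_w}\times\mathbb R^{d_r},$$
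comprising *word variables* $\lambda$ and *real variables* $\rho$. For each $p$, procedure and entry $a$, it provides an arbitrary set $\Gamma(a)$ of valuations, the *context*. For $\ell\in\Gamma(a)$ it provides non-negative pre- and post-expectations
$$h(a,\ell)=H(\mathbf u(p,a,\lambda),\rho),\qquad k(a,\ell)(\sigma)=K(\mathbf v(p,a,\lambda,\sigma),\rho).$$

Here $\mathbf u,\mathbf v$ are fixed-length tuples of arbitrary real-valued *base functions*. The functions $H,K$ are independent of $p$ and definable in a common o-minimal expansion of the real field. This permits polynomials, division, Iverson brackets, $\exp$ and $\log$.

Integer variables occurring in polynomials count as real variables, since $\Gamma$ may restrict them to integers. Because $k$ can read $a$, the frozen input of Hoare logic is available for free and is not counted.

**Validity.** A template induces two environments:
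$$\mathsf B_f(g)(a)=\inf\{h(a,\ell): g\le k(a,\ell)\},$$
$$\mathsf B^+_f(g)(a)=\inf\Big\{\sum_j\alpha_jh(a,\ell_j): g\le\sum_j\alpha_jk(a,\ell_j)\Big\}.$$
Valuations range over $\Gamma(a)$, sums are finite, $\alpha_j\ge0$, and $\inf\emptyset=\infty$. The template is *valid* if
$$\mathsf{et}^{\mathsf B}[f](k(a,\ell))(a)\le h(a,\ell)\qquad\text{for all }f,\ a,\ \ell\in\Gamma(a).$$
It is *linearly valid* if this holds with $\mathsf B^+$ in place of $\mathsf B$. Since $\mathsf B^+\le\mathsf B$, valid templates are linearly valid. We call $\mathsf B_f(g)(a)$, respectively $\mathsf B_f^+(g)(a)$, the bound that the template *proves*.

**Proposition 3.1 (Soundness).**

(a) *A valid template satisfies $\mathsf{et}\le\mathsf{et}^{\mathsf B}\le\mathsf B$. A linearly valid template satisfies the same with $\mathsf B^+$.*

(b) *A solution of the constraints of [AMS23] with piecewise polynomial norms and $d$ logical variables is a valid template with $d$ real variables.*

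Our lower bounds therefore apply to that calculus. The next proposition gives the upper bounds in the table.

**Proposition 3.2 (One Effect at a Time).**

(a) *A program without sampling has a valid template with two real variables such that $\mathsf B=\mathsf{et}$ on all finite continuations.*

(b) *A program without demonic choice and with $s$ globals has a linearly valid template with $s+1$ word variables such that $\mathsf B^+=\mathsf{et}$ on all finite continuations.*

All asymptotics below are for $p\to\infty$. Constants may depend on the template and on the fixed integers $m,t$. We omit the procedure name, and write only the argument $n$ for an entry.

## 4 The Hierarchy

**Sampling alone.** For each $p$, let $w:[p]\to\mathbb R_{\ge0}$ be a post-expectation with mean $\bar w$ and values $w_{(1)}\ge w_{(2)}\ge\cdots$. Its expected value after `shuffle(p-1)` is $\bar w$.

**Theorem 4.1 (Shuffling).** *The following hold for `shuffle`.*

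(a) *Some valid template with $d$ real variables and no word variables satisfies $\mathsf B(w)(p-1)\le\bar w+w_{(d+1)}$ for $p>d$.*

(b) *Every valid template satisfies, for every fixed integer $t>d_r$,*
$$\mathsf B(w)(p-1)=\Omega\big(w_{(t)}\,p^{-d_w/(t-d_r)}\big).$$

*Hence the best bound provable with $d$ real variables alone is $\Theta(\bar w+w_{(d+1)})$.*

So each real variable accounts for one large value of the post-expectation. The next largest value is charged as if it occurred with constant probability.

**Corollary 4.2.** *Consider valid templates for `shuffle`.*

(a) *For $w(r)=p\cdot[r<m]$ the expected value is $m$, and $m$ real variables prove this bound. Fewer than $m$ variables, of whichever kinds, prove no bound independent of $p$. If they are all real, they prove only $\Omega(p)$.*

(b) *For $w(r)=p^{1/(r+1)}$ the expected value is $O(1)$, while the best bound provable with $d$ real variables alone is $\Theta(p^{1/(d+1)})$.*

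The template for (a) is $k=p\sum_{i\le m}[r=\rho_i]$ and $h=m$, with the piecewise linear instantiation $\rho_i\mapsto\mathtt{swap}(j,n,\rho_i)$. These are terms of [AMS23], so the hierarchy is strict in that calculus itself. In (b), every additional variable improves the exponent, and no number of real variables reaches the true order.

**Sampling and demonic choice.** Let $z=[r=0]$, where $r$ is the return value.

**Theorem 4.3 (Identity Testing).** *Fix $m\ge1$ and let $p>m+1$ range over the primes. The following hold for `horner`.*

(a) *Some valid template with $m$ word variables proves the exact value $\mathsf B(z)(m)=(m+1)/(p-1)$.*

(b) *Every valid template with $d<m$ logical variables has $\mathsf B(z)(m)=\Omega(1)$. If $m\ge4d+2$, then $\mathsf B(z)(m)\ge1-o(1)$.*

(c) *Every linearly valid template with $d<m$ logical variables has $\mathsf B^+(z)(m)=\Omega(p^{-d/m})$.*

*Under either rule, exactly $m$ logical variables are therefore needed to prove $O(1/p)$.*

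The template in (a) copies the $m$ coefficients held by the pending frames. Parts (b) and (c) say that this copy of the stack cannot be shortened by even one variable, for any mixture of word and real variables.

Both theorems rest on a counting principle, Lemma B.1. The level sets of a template cut only $O(p^{d_w}N^{d_r})$ subsets out of any $N$ exits. Consequently few tuples of exits lie in a common *small* level set, whereas the continuations of our programs mark many tuples.

## 5 Beyond Templates

One could change the form of procedure summaries altogether. For example, logical variables could name the callee's choices instead of the caller's. We now treat all summaries expressible by linear programming.

**Curves.** Let $p>m+1$ be prime, and put $q=p-1$ and $U=\mathbb F_p^*\times\mathbb F_p$. All exits $(x,r)$ that `horner` produces lie in $U$.

Let $\mathcal P_j$ be the set of monic polynomials of degree $j$. For $P\in\mathcal P_j$, let $\mu_P$ be the uniform distribution on its graph in $U$. These are the output distributions of `horner(j-1)`.

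Starting from $z$, after $i$ nested calls with choices $c_0,\dots,c_{i-1}$, the continuation is
$$g_Q(x,r)=[\,rx^i+c_{i-1}x^{i-1}+\dots+c_0=0\text{ in }\mathbb F_p\,].\tag{1}$$
On $U$ this is the indicator of the graph of $Q(x)=-\sum_{j<i}c_jx^{j-i}$. Let $\mathcal Q_i$ be the set of these $p^i$ functions. By interpolation, a uniform member of $\mathcal P_i$ or $\mathcal Q_i$ takes independent uniform values at any $i$ distinct points of $\mathbb F_p^*$.

**Linear summaries.** A *linear summary of size $S$* for `horner(t-1)` is a set $\Pi\subseteq\mathbb R^U$ that contains $\mu_P$ for every $P\in\mathcal P_t$ and is a projection of a polyhedron with $S$ inequalities. Equations and auxiliary real unknowns are free. The summary *yields the bound $b$* for `horner(m)` if
$$\langle\mu,g_Q\rangle\le b\qquad\text{for all }\mu\in\Pi,\ Q\in\mathcal Q_{m+1-t}.$$
We do not require the summary to be inductive.

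A linearly valid template with $d$ word variables alone gives the summary $\{\mu\ge0:\langle\mu,k(a,\ell)\rangle\le h(a,\ell)\text{ for all }\ell\}$, of size at most $p^d+p^2$. The assertion that the output is a mixture of $p^d$ named distributions has size $p^d$.

**Theorem 5.1 (Linear Summaries).** *Let $t\ge2$ be even, let $m+1\ge2t$, and let $p>m+1$ be prime. If a linear summary of size $S$ for `horner(t-1)` yields $b$ for `horner(m)`, then*
$$b\ge\frac1{4t^2(S+1)^{1/t}}.$$
*Some summary of size $p^t$ yields the exact value. For fixed $m$ and $t$, the least size that yields $O(1/p)$ is therefore $\Theta(p^t)$.*

For degrees $m+1$ divisible by four, any format that spends $O(p^d)$ inequalities per call thus needs $d\ge(m+1)/2$. Compared with Theorem 4.3, it can save at most a factor of two in $d$.

## 6 Related Work

**Logical variables and completeness.** Proposition 3.2(a) adapts Gorelick's most general formula [Gor75], see also [Kle99]. Part (b) rests on the linearity of choice-free programs [Koz81], which Olmedo et al. [OKKM16] use alongside their recursion rules. Batz et al. [BKKM21] obtain relative completeness from an assertion language that encodes sequences, which our real variables cannot do. For concurrent programs, Hoenicke et al. [HMP17] study a hierarchy of proofs indexed by the number of threads that an assertion mentions. We know of no earlier lower bound on the number of logical variables for recursive probabilistic procedures.

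**Recursive Markov decision processes.** Etessami and Yannakakis [EY15] show that termination values of these processes cannot be approximated algorithmically. Every effective proof system for upper bounds is therefore incomplete. That argument does not count variables, and it needs unbounded recursion. Theorem 4.3 holds at fixed recursion depth and permits uncomputable base functions.

**Set systems.** The bound on traces of definable families is due to Karpinski and Macintyre and to Wilkie. We use the version in [ADHMS16]. Lemma B.1 is an instance of the sampling method of Clarkson and Shor [CS89]. Lemma A.2 is a crude form of a standard moment bound, compare [BR94].

**Extended formulations.** The passage from linear programs to non-negative factorisations is due to Yannakakis [Yan91], and its approximate form appears in [BFPS15]. Bounding each rank-one term follows Razborov's corruption method [Raz92].

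Closest to Theorem 5.1 is the preprint [BI26]. It already uses bounded independence, supplied by Reed–Solomon codes, to bound both non-negative and semidefinite rank. Its bound for Hamming-distance matrices, equation (D.1) there, is exponential in the order of independence. Theorem 5.1 addresses a fixed order and determines the exact exponent of the alphabet size, which is what counting word variables requires.

## 7 Conclusion

A summary of a recursive program without sampling can forget the call stack. With sampling, logical variables that are words or o-minimal reals may have to retain all of it. A linearity rule removes this need for choice-free programs, which makes it a worthwhile addition to template-based tools. Under demonic choice the need remains.

We do not know (i) whether the exponent in Theorem 4.3(c) is tight for $0<d<m$, or (ii) whether semidefinite summaries can improve on the size $p^t$ at fixed degree.

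## A Mathematical Background

The *traces* of a family $\mathcal F$ on a set $X$ are the sets $A\cap X$ with $A\in\mathcal F$.

**Theorem A.1** ([ADHMS16, Theorem 1.1]). *Let $D\subseteq\mathbb R^s\times\mathbb R^e$ be definable in an o-minimal expansion of the real field. There is a constant $C$ such that, for all $N\ge1$, the sets $\{y:(y,\rho)\in D\}$ with $\rho\in\mathbb R^e$ have at most $CN^e$ traces on any set of at most $N$ points.*

We apply this to *level sets* of a template. Fix $p$, an entry $a$ and a threshold $\theta$, and consider either of the families
$$\{\sigma:k(a,\ell)(\sigma)\ge\theta\}_{\ell\in\Gamma(a)},\qquad\{\sigma:k(a,\ell)(\sigma)>\theta\,h(a,\ell)\}_{\ell\in\Gamma(a)}.$$
For fixed $\lambda$, these sets are preimages of members of one definable family under the map $\sigma\mapsto(\mathbf u,\mathbf v,\theta)$. Hence their number of traces on at most $N$ exits is at most
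$$CN^{d_r}\ \text{ for fixed }\lambda,\qquad Cp^{d_w}N^{d_r}\ \text{ in total},\tag{2}$$
where $C$ does not depend on $p$, $a$, $\theta$ or $\lambda$.

**Lemma A.2.** *Let $t\ge2$ be even. Let $Y_x$ be finitely many $t$-wise independent random variables with mean $0$, $|Y_x|\le1$ and $\sum_x\mathbb EY_x^2\le v$. Then*
$$\Big(\mathbb E\big(\textstyle\sum_xY_x\big)^t\Big)^{1/t}\le t\max(1,\sqrt v).$$

*Proof.* Expand the power, and group index tuples by the partition of $\{1,\dots,t\}$ that records equal indices. A partition with a singleton block contributes $0$. Any other has $j\le t/2$ blocks and contributes at most $v^j$ in absolute value. There are at most $t^t$ partitions. ∎

## B Omitted Proofs

### Proof of Proposition 3.1

(a) If $g\le k(a,\ell)$, then monotonicity and validity give $\mathsf{et}^{\mathsf B}[f](g)(a)\le h(a,\ell)$. Taking the infimum yields $\mathsf{et}^{\mathsf B}\le\mathsf B$. So $\mathsf B$ is a pre-fixed point, whence $\mathsf{et}\le\mathsf B$ and $\mathsf{et}\le\mathsf{et}^{\mathsf B}$.

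The environment $\mathsf B^+$ is monotone and sublinear. By induction on commands, so is $\mathsf{et}^{\mathsf B^+}$, jointly in the normal and the return continuation. Indeed, averages, maxima and compositions preserve these properties. For a loop, a non-negative combination of least fixed points is a pre-fixed point for the combined continuation. Thus $g\le\sum_j\alpha_jk(a,\ell_j)$ implies
$$\mathsf{et}^{\mathsf B^+}[f](g)(a)\le\sum_j\alpha_jh(a,\ell_j),$$
and we conclude as before.

(b) Fix a solution and a valuation in its context. By induction on commands, the term computed by the calculus bounds $\mathsf{et}^{\mathsf B}$ from above. Three cases involve side conditions.

- At a call, they state that the instantiation lies in the context and that the instantiated $k$ dominates the continuation. The instantiated $h$ is then at least $\mathsf B$.
- At a loop, they state that the term is a pre-fixed point.
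- At a demonic choice, they state that the term bounds both branches.

The other cases mirror the semantics. The constraint on each procedure body now gives validity. Piecewise polynomial terms are semialgebraic, so they have the required form. ∎

### Proof of Proposition 3.2

(a) Without sampling, $\mathsf{et}[f](g)(a)$ is the maximum of $g$ on the set $R_a$ of reachable exits, with $\max\emptyset=0$. Take the context $\rho_1,\rho_2\ge0$ and
$$h=\rho_1,\qquad k(\sigma)=[\sigma\in R_a]\,\rho_1+[\sigma\notin R_a]\,\rho_2.$$

(b) Without demonic choice, $\mathsf{et}[f](g)(a)=\sum_\sigma\mu_a(\sigma)g(\sigma)$ for a subdistribution $\mu_a$. Let $\lambda$ range over exits, and take $h=\mu_a(\lambda)$ and $k(\sigma)=[\sigma=\lambda]$.

In each case the induced environment equals $\mathsf{et}$ on finite continuations. The semantics preserves constant upper bounds, so evaluating a body on $k(a,\ell)$ involves only finite continuations. That evaluation therefore gives $\mathsf{et}[f](k(a,\ell))(a)$, which is at most $h(a,\ell)$. ∎

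### A covering lemma

Let $\mathcal F$ be a family of subsets of a finite nonempty set $X$. The *density* of $A\subseteq X$ is $|A|/|X|$. A tuple is *$\varepsilon$-covered* if one member of $\mathcal F$ of density at most $\varepsilon$ contains all its components.

**Lemma B.1.** *Suppose that, for all $N\ge1$, $\mathcal F$ has at most $MN^e$ traces on any set of at most $N$ points. For every integer $t\ge\max(e,1)$ and every $\varepsilon>0$, the fraction $\gamma$ of $\varepsilon$-covered tuples in $X^t$ satisfies*
$$\gamma\le2t^tM(2\varepsilon)^{t-e}.$$

*Proof.* Draw $N=t+\lfloor1/(2\varepsilon)\rfloor$ independent uniform points $y_1,\dots,y_N$. Call a $t$-element index set $I$ *isolated* if $I=\{i:y_i\in A\}$ for some $A\in\mathcal F$.

With probability $\gamma$, the points indexed by $I$ are $\varepsilon$-covered. Given these points, fix a covering set. It contains another sample point with probability at most $(N-t)\varepsilon\le1/2$. So $I$ is isolated with probability at least $\gamma/2$.

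Distinct isolated sets come from distinct traces. Hence $\binom Nt\gamma/2\le MN^e$. Now use $\binom Nt\ge(N/t)^t$ and $N\ge1/(2\varepsilon)$. ∎

### Proof of Theorem 4.1 and Corollary 4.2

Enumerate $[p]$ as $r_1,r_2,\dots$ so that $w(r_i)=w_{(i)}$.

(a) Put $\theta=w_{(d+1)}$, admit all $\rho\in\mathbb R^d$, and set
$$k(\rho)(r)=\theta+\sum_{i\le d}(w_{(i)}-\theta)[r=\rho_i],\qquad h=\theta+\frac1p\sum_{i\le d}(w_{(i)}-\theta).$$
For $n=0$, the mean of $k(\rho)$ is at most $h$. For $n>0$, the continuation of the call is $k(\rho)\circ\tau=k(\tau\rho)$, where $\tau=(j\ n)$ acts on each component of $\rho$. So the template is valid. Finally $w\le k(r_1,\dots,r_d)$ and $h\le\theta+\bar w$.

(b) For $n>0$, Proposition 3.1 gives
$$\mathsf B(g)(n)\ge\frac1{n+1}\sum_{j=0}^n\mathsf B\big(g\circ(j\ n)\big)(n-1).$$
Each permutation of $[p]$ factors uniquely as $(j_{p-1}\ \,p{-}1)\circ\dots\circ(j_1\ 1)$ with $0\le j_n\le n$. So for a uniform permutation $\pi$,
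$$\mathsf B(w)(p-1)\ge\mathbb E_\pi\,\mathsf B(w\circ\pi)(0).$$

Put $\theta=w_{(t)}$ and $A_\ell=\{r:k(0,\ell)(r)\ge\theta\}$. Validity at $n=0$ gives $h(0,\ell)\ge\theta|A_\ell|/p$. If $w\circ\pi\le k(0,\ell)$, then $A_\ell$ contains $\pi^{-1}(r_1),\dots,\pi^{-1}(r_t)$, which form a uniform tuple of distinct words.

By (2) and Lemma B.1, there is a constant $\delta>0$ such that at most a quarter of $[p]^t$ is $\varepsilon$-covered for $\varepsilon=\delta p^{-d_w/(t-d_r)}$. For large $p$, at least half of all tuples have distinct components. So with probability at least $1/2$ our tuple is not $\varepsilon$-covered, and then $\mathsf B(w\circ\pi)(0)\ge\varepsilon\theta$. This proves (b).

The last claim of the theorem follows from (a), from (b) with $d_w=0$ and $t=d+1$, and from soundness.

For Corollary 4.2(a), take $d=m$ in (a) and $t=m$ in (b). The lower bound is $\Omega(p^{1-d_w/(m-d_r)})$, and its exponent is positive when $d_w+d_r<m$. For Corollary 4.2(b), we have $w_{(d+1)}=p^{1/(d+1)}$ and
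$$p\,\bar w=\sum_{i=1}^pp^{1/i}\le p+\sqrt p\,\log_2p+2p.\qquad∎$$

### Proof of Theorem 4.3

(a) For $n\le m$, admit all $\lambda\in[p]^m$. Let $k(n,\lambda)$ be the continuation (1) with $i=m-n$ and $c_j=\lambda_j$, and let $h=(m+1)/q$. For $n>m$, let the context be empty.

If $n>0$ and the adversary picks $c$, the continuation of the call is $k(n-1,\lambda')$, where $\lambda'$ is $\lambda$ with component $m-n$ set to $c$. If $n=0$, we evaluate a monic polynomial of degree $m+1$, which has at most $m+1$ roots. So the template is valid. Moreover $k(m,\lambda)=z$, and a polynomial with $m+1$ distinct nonzero roots attains the bound.

*Preparation for (b) and (c).* The global $x$ keeps its initial value until the innermost call, so that call has a fixed entry. Write $h_\ell,k_\ell$ for the template at this entry, with $k_\ell$ restricted to $U$. Applying Proposition 3.1 at each of the $m$ calls gives
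$$\mathsf B(z)(m)\ge\mathsf B(g_Q)(0)\qquad(Q\in\mathcal Q_m),\tag{3}$$
and likewise for $\mathsf B^+$. Under either rule, validity at $n=0$ says that
$$\sum_{x\in\mathbb F_p^*}k_\ell(x,x+c)\le q\,h_\ell\qquad(c\in\mathbb F_p).\tag{4}$$
The $p$ lines $r=x+c$ partition $U$, so the mean of $k_\ell$ on $U$ is at most $h_\ell$.

(b) Let $b>\mathsf B(z)(m)$ and $A_\ell=\{\sigma\in U:k_\ell(\sigma)\ge1\}$. By (3) and (4), each $Q\in\mathcal Q_m$ has a valuation $\ell_Q$ such that $A_{\ell_Q}$ contains the graph of $Q$ and has density at most $b$.

Put $t=d_r+1$. Some $\lambda$ is the word part of $\ell_Q$ for all $Q$ in a set $\mathcal S$ of size at least $p^{m-d_w}\ge p^t$. Draw $Q\in\mathcal S$ and $x_1,\dots,x_t\in\mathbb F_p^*$ independently and uniformly, and form the tuple $((x_i,Q(x_i)))_{i\le t}$.

Distinct members of $\mathcal Q_m$ agree at fewer than $m$ points. Hence two independent such tuples coincide with probability at most
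$$q^{-t}\Big(\frac1{|\mathcal S|}+\Big(\frac mq\Big)^t\Big)\le\frac D{|U|^t},\qquad D=1+(2m)^t.$$
By Cauchy–Schwarz, the tuple has at least $|U|^t/D$ possible values. Each of them is $b$-covered by the sets $A_\ell$ with word part $\lambda$. So (2) and Lemma B.1 give $1/D\le4t^tCb$. This is the first claim.

For the second, put $t=4d+2\le m$, fix $\varepsilon>0$, and suppose that $b\le1-\varepsilon$. Let $A\subseteq U$ have density $1-\varepsilon'$ with $\varepsilon'\ge\varepsilon$. For uniform $Q\in\mathcal Q_m$, the number of points of its graph outside $A$ is a sum of $t$-wise independent indicators. Its mean is $\varepsilon'q$, and the variances sum to at most $\varepsilon'q$.

By Lemma A.2 and Markov's inequality, once $\varepsilon q\ge1$ this number vanishes with probability at most
$$t^t(\varepsilon q)^{-t/2}=O(p^{-2d-1}).$$
By (2) with $N=p^2$, there are only $O(p^{2d})$ distinct sets $A_\ell$. So for large $p$, some graph lies in none of those with density at most $b$. This is a contradiction.

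(c) If $h_\ell=0$, then $k_\ell=0$ by (4), and we discard $\ell$. Otherwise put $\kappa_\ell=k_\ell/(qh_\ell)$. By (4),
$$0\le\kappa_\ell\le1,\qquad\sum_{\sigma\in U}\kappa_\ell(\sigma)\le p.$$
Define
$$T(Q)=\sup_\ell\sum_x\kappa_\ell(x,Q(x)).$$
Summing an inequality $g_Q\le\sum_j\alpha_jk_{\ell_j}$ over the graph of $Q$ gives $1\le T(Q)\sum_j\alpha_jh_{\ell_j}$. Thus $\mathsf B^+(z)(m)\ge1/T(Q)$ for every $Q$, by (3). It suffices to show that $\mathbb E\,T(Q)=O(p^{d/m})$ for uniform $Q\in\mathcal Q_m$.

*Case $d_r=0$.* For fixed $\ell$, the variables $\kappa_\ell(x,Q(x))$ lie in $[0,1]$, are $m$-wise independent, and have total mean at most $1$. Expand the $m$-th power of their sum as in Lemma A.2. Each partition contributes at most $1$ to the expectation. There are at most $p^d$ valuations, so $\mathbb E\,T^m\le p^dm^m$.

*Case $d_r\ge1$.* For $j\ge1$, let $A_{\ell,j}=\{\sigma:\kappa_\ell(\sigma)>2^{-j}\}$. This set has density at most $2^j/q$. Let $N_j(Q)$ be the largest number of points that the graph of $Q$ shares with any $A_{\ell,j}$. Since $y\le\sum_{j\ge1}2^{-j}[y>2^{-j}]$ for $y\in[0,1]$, we have
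$$T(Q)\le\sum_{j\ge1}2^{-j}N_j(Q).$$

Fix $j$. The graph of $Q$ contains at least $(N_j(Q)-m)_+^m$ ordered $m$-tuples of distinct points that are $(2^j/q)$-covered by the sets $A_{\ell,j}$. Each such tuple lies on at most one of the $p^m$ graphs. By (2) and Lemma B.1,
$$\mathbb E(N_j-m)_+^m\le\frac{|U|^m}{p^m}\cdot O\big(p^{d_w}(2^j/q)^{m-d_r}\big)=O\big(p^d\,2^{j(m-d_r)}\big),$$
uniformly in $j$. Jensen's inequality gives $\mathbb EN_j\le m+O(p^{d/m}2^{j(1-d_r/m)})$. Therefore
$$\mathbb E\,T\le m+O(p^{d/m})\sum_{j\ge1}2^{-jd_r/m}=O(p^{d/m}).\qquad∎$$

### Proof of Theorem 5.1

Let $P\in\mathcal P_t$ and $Q\in\mathcal Q_{m+1-t}$ be independent and uniform. Both have $t$-wise independent uniform values. Let $Z$ count the $x\in\mathbb F_p^*$ with $P(x)=Q(x)$. By pairwise independence,
$$\mathbb EZ=q/p,\qquad\operatorname{Var}Z=q^2/p^2.$$
We first show that reweighting $P$ and $Q$ separately can hardly lower the mean of $Z$.

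**Lemma B.2.** *If $F(P)$ and $G(Q)$ are non-negative with mean $1$, then*
$$\mathbb E\big[FG\,(\mathbb EZ-Z)\big]\le\frac{2t^2}p\,(\max F\cdot\max G)^{1/t}.$$

*Proof.* Put $R_F=(\max F)^{1/t}$ and $R_G=(\max G)^{1/t}$. Only $t$-wise independence is used below, so by symmetry we may assume $1\le R_G\le R_F$.

Write $\mathbb E_r$ for the average over $r\in\mathbb F_p$, and define
$$\alpha_x(r)=p\,\mathbb E\big[F\cdot[P(x)=r]\big],\qquad\beta_x(r)=p\,\mathbb E\big[G\cdot[Q(x)=r]\big].$$
Then $\mathbb E_r\alpha_x=\mathbb E_r\beta_x=1$ and
$$\mathbb E[FGZ]=\frac1p\sum_x\mathbb E_r[\alpha_x\beta_x].\tag{5}$$

Let $\phi_x=\min(\beta_x-1,1)$, which takes values in $[-1,1]$. Put
$$v=\sum_x\mathbb E_r\phi_x^2,\qquad u=\sum_x\mathbb E_r(\beta_x-2)_+,\qquad s=\max(2,\sqrt v).$$
Apply Lemma A.2 to $Y_x=(\phi_x(P(x))-\mathbb E_r\phi_x)/2$, whose variances sum to at most $v/4$. With Jensen's inequality for the density $F$, we get
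$$\Big|\sum_x\mathbb E_r[(\alpha_x-1)\phi_x]\Big|=2\Big|\mathbb E\Big[F\sum_xY_x\Big]\Big|\le2\Big(\mathbb E\Big[F\big(\textstyle\sum_xY_x\big)^t\Big]\Big)^{1/t}\le tR_Fs.$$

The same estimate holds with $\beta_x$ and $R_G$ in place of $\alpha_x$ and $R_F$. Since $(\beta_x-1)\phi_x=\phi_x^2+(\beta_x-2)_+$, it reads $v+u\le tR_Gs$. This implies $s\le tR_G$, whether $s=\sqrt v$ or $s=2$. Consequently $u\le t^2R_G^2$.

Finally, $\beta_x\ge1+\phi_x$ and $\sum_x\mathbb E_r\phi_x=-u$. Hence
$$\sum_x\mathbb E_r[\alpha_x\beta_x]\ge q-u+\sum_x\mathbb E_r[(\alpha_x-1)\phi_x]\ge q-2t^2R_FR_G.$$
Together with (5), this proves the lemma. ∎

Now let $\Pi$ have size $S$ and yield $b$. For each $P$, choose a point of the polyhedron that projects to $\mu_P$, and let $f_i(P)\ge0$ be its slack in the $i$-th inequality. Put $f_0=1$.

For each $Q$, the affine function $qb-q\langle\mu,g_Q\rangle$ is non-negative on the polyhedron. By Farkas' lemma, modulo the equations it is a non-negative combination of the $S$ slacks and the constant $1$. Evaluating at the chosen points gives
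$$qb-Z=\sum_{i=0}^Sf_i(P)\,g_i(Q),\qquad g_i\ge0.$$

Let $\omega_i=\mathbb Ef_i\cdot\mathbb Eg_i$, and drop the terms with $\omega_i=0$, which vanish identically. Then $\sum_i\omega_i\le qb$ and $\max f_i\cdot\max g_i\le qb$. Multiply the identity by $\mathbb EZ-Z$, take expectations, and apply Lemma B.2 to $f_i/\mathbb Ef_i$ and $g_i/\mathbb Eg_i$:
$$\frac{q^2}{p^2}=\operatorname{Var}Z\le\frac{2t^2}p\sum_i\omega_i\Big(\frac{qb}{\omega_i}\Big)^{1/t}\le\frac{2t^2}p\,qb\,(S+1)^{1/t}.$$
The last step is Hölder's inequality. Since $q/p\ge1/2$, the lower bound follows.

For the upper bound, the convex hull of the $p^t$ distributions $\mu_P$ is a projection of a simplex with $p^t$ inequalities. For $Q\in\mathcal Q_{m+1-t}$, the polynomial $x^{m+1-t}(P-Q)$ is monic of degree $m+1$. So $Z\le m+1$, and this summary yields $(m+1)/q$. ∎
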